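# Robust Learning from Adaptively Chosen Noisy Pairs: A Bicriteria (1+ε)-Approximation in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite programs with the $\ell_1$ loss are used to learn kernels and embeddings from unreliable pairwise labels. The guarantees for their factorized solvers concern critical points, and say nothing about pairs that were never labeled. We give a global guarantee that needs no incoherence and no noise model. Suppose that every pair of $n$ items has an arbitrary label in $[-1,1]$, which can be queried. The labels are fitted either as squared distances or as inner products. In the second case, the diagonal is also fitted, with weight $n$. Our algorithm reads $O(nr^2\epsilon^{-2}\log^2(n/\delta))$ labels and takes $n\cdot\mathrm{poly}(r,1/\epsilon,\log(n/\delta))$ time in real arithmetic. It returns points in dimension $O(r^2/\epsilon^2)$. With probability $0.9$, their loss over *all* pairs is at most $1+\epsilon$ times the best loss in dimension $r$, plus $\delta$. We also show that adaptivity is necessary, and that inner products require $\Omega(nr/\epsilon^2)$ labels for small $\epsilon$ and large $n$.

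## 1 Introduction

Kernel learning and Euclidean embedding both seek a positive semidefinite (PSD) matrix that agrees with side-information $\{Q_\tau,t_\tau\}$. Because the labels $t_\tau$ may be wrong, Hu and Yao [2019] measure agreement by the $\ell_1$ loss. Apart from regularization, their factorized semidefinite program (SDP) is

$$\min_{X\in\mathbb R^{n\times r}}\ \sum_\tau\big|\mathrm{tr}(X^\top Q_\tau X)-t_\tau\big|. \tag{1}$$

They solve it by majorization-minimization and prove that the limit points are critical; see also [Yao *et al.*, 2022]. In their kernel experiments, $O(n)$ noisy pairs are used for training and the result is tested on other pairs. This raises a question that convergence to critical points cannot answer. Can about $n$ unreliable labels, and about $n$ operations, give a model that is nearly optimal on all pairs?

Earlier answers need assumptions or give weaker guarantees. Recovery theorems for corrupted matrices and distances assume incoherence and sparse errors [Hsu *et al.*, 2011; Deng and Wang, 2025]. Approximation algorithms for $\ell_1$ low-rank fitting read the whole matrix and need not return a PSD one [Song *et al.*, 2017; Ban *et al.*, 2019]. Cayton and Dasgupta [2006] introduced an $\ell_1$ SDP for embedding and proved hardness results in dimension one. For other embedding losses, recent approximation schemes run in polynomial time when the dimension is fixed [Anderson *et al.*, 2025; arXiv:2612.07493].

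The closest work concerns sublinear-time approximation in the Frobenius norm. Relative error is achievable if the input is exactly a PSD or Euclidean distance matrix [Musco and Woodruff, 2017; Bakshi and Woodruff, 2018]. For corrupted inputs, the known bounds have an additive term proportional to the norm of the whole matrix [Bakshi *et al.*, 2020; Bhattacharjee *et al.*, 2026]. Indeed, Bakshi *et al.* observe that relative error against arbitrary low-rank matrices is then impossible, because a few important entries can be hidden.

We show that this obstacle disappears for the two PSD models of Section 2. In a point configuration, a pair can only be important if one of its endpoints is conspicuous, and an approximate solution reveals such endpoints. Our contributions are as follows.

- For arbitrary bounded labels, we come within a factor $1+\epsilon$ of the rank-$r$ optimum, up to an additive $\delta$. The output has rank $O(r^2/\epsilon^2)$. Labels and time are near-linear in $n$ and polynomial in $r$, $1/\epsilon$ and $\log(1/\delta)$ (Theorem 1). To our knowledge, this is the first relative-error guarantee for corrupted kernels or distances in $o(n^2)$ time.
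- If the full loss grows linearly away from a low-rank matrix, the same algorithm recovers that matrix. Its cost does not depend on the size of the outliers (Theorem 2 and Corollary 1).
- Non-adaptive algorithms need $\Omega(n^2)$ labels. For kernels, small $\epsilon$ and large $n$, our label count is optimal up to a factor $r\log^2(n/\delta)$ (Theorem 3).

### Notation

For vectors, $|x|$ is the Euclidean norm. For matrices, $\|H\|$ is the spectral norm, $\|H\|_1=\sum_{i,j}|H_{ij}|$, $\|H\|_{\max}=\max_{i,j}|H_{ij}|$, and

$$\|H\|_\diamond=\|H\|_1+n\sum_i|H_{ii}|.$$

The rows of $X,Y,U$ are $x_i,y_i,u_i$. The PSD cone is $\mathbb S_+$, and eigenvalues are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. The letters $C,c$ and the symbol $O(\cdot)$ involve absolute constants only. We assume $n\ge2$ and $1\le r\le n$.

Time is counted in real arithmetic. We charge $\mathrm{poly}(d)$ for a $d\times d$ eigendecomposition, and for a projection onto a subset of $\mathbb R^d$ defined by one convex quadratic and two linear inequalities. Both are used only for $d\le\mathrm{poly}(r,1/\epsilon,L)$, where $L$ is the logarithmic factor defined in Section 3.

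## 2 Robust SDP with Queried Side-information

### 2.1 Proposed Formulation

The labels $t_{ij}$ are fixed in advance, and the learner sees one only by querying it. The loss counts every pair, queried or not:

$$\mathcal R(Z)=\sum_{i<j}\big|\langle Q_{ij},Z\rangle-t_{ij}\big|+\chi\, n\sum_i|Z_{ii}-t_{ii}|,\qquad Z\in\mathcal K. \tag{2}$$

The two choices of $(Q_{ij},\chi,\mathcal K)$ that we treat are given next.

### 2.2 Application Examples

**Example 1: Kernel learning.** Here $\langle Q_{ij},Z\rangle=Z_{ij}$, $\chi=1$ and $\mathcal K=\mathbb S_+$. For must-link and cannot-link labels, take $t_{ij}\in\{0,1\}$ and $t_{ii}=1$. A partition into $r$ classes then gives a rank-$r$ kernel whose loss is the number of violated links. A kernel with the prescribed diagonal pays nothing for the second term of (2). That term cannot be dropped (Theorem 3).

**Example 2: Euclidean embedding.** Here $\langle Q_{ij},Z\rangle=Z_{ii}+Z_{jj}-2Z_{ij}$, $\chi=0$ and $\mathcal K=\{Z\in\mathbb S_+:Z\mathbf 1=0\}$. Thus

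$$\mathcal R(XX^\top)=\sum_{i<j}\big||x_i-x_j|^2-t_{ij}\big|.$$

This is the loss of Cayton and Dasgupta [2006]. It is also the data term of robust maximum variance unfolding, taken over all pairs rather than neighbors only. The labels need not form a metric.

Let $\|H\|_Q$ be the expression (2) with all labels set to zero. In both examples, every $H\in\mathcal K-\mathcal K$ satisfies (Appendix A.1)

$$\|H\|_Q\le\|H\|_\diamond\le7\|H\|_Q. \tag{3}$$

To compare with matrices of rank above $r$, we put $\theta(Z)=\frac nr\sum_{a>r}\sigma_a(Z)$. On $\mathcal K$ we have $\theta(Z)\le n\,\mathrm{tr}Z\le\|Z\|_Q$.

## 3 Optimization Algorithm

Each iteration assigns weights to the items, samples a sparse surrogate of $\mathcal R$, and minimizes that surrogate approximately. Resampling around the current solution follows Ailon *et al.* [2014], who used it for ranking and clustering. The two difficulties here are to control the surrogate on the PSD cone, and to minimize it quickly when the solution is much larger than its error. All proofs are in Appendix A.

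The inputs are $r$, an accuracy $\epsilon\in(0,1]$, and scales $b\ge\delta>0$. We set

$$\kappa=18r,\qquad \eta=c\epsilon,\qquad L=\lceil\log_2(100nb/\delta)\rceil,\qquad s=C\kappa^2L/\eta^2,$$

with $c\le1/100$ sufficiently small and $C$ sufficiently large.

### 3.1 Weighting the Items

**Definition 1.** *For $k\ge1$, a $k$-certificate is a pair $(q,M)$ such that, with $D=\mathrm{diag}(q)$,*

$$q_i\ge 1/n,\qquad \textstyle\sum_iq_i\le4,\qquad 0\preceq M\preceq D^{-1},\qquad M_{ii}\le k.$$

*We write $A=D^{-1}-M$ and $\Pi=D^{1/2}MD^{1/2}$.*

It follows that $0\preceq A\preceq nI$, $0\preceq\Pi\preceq I$ and $|M_{ij}|\le k$. Hence

$$|\langle A,H\rangle|\le k\|H\|_\diamond. \tag{4}$$

A certificate is useful at $Z$ when $\langle A,Z\rangle$ is small. A form of the change of density of Lewis [1978] gives one for every low-rank matrix, however coherent.

**Lemma 1.** *For every subspace of $\mathbb R^n$ of dimension at most $r$, there is an $r$-certificate whose $A$ vanishes on it. Moreover, for every $X$ and $Z^*\in\mathbb S_+$, some subspace $F$ of dimension at most $r$ satisfies*

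$$\Big(\sum_i\mathrm{dist}(x_i,F)\Big)^2\le2r\big(\|XX^\top-Z^*\|_\diamond+\theta(Z^*)\big).$$

We compute a certificate from the current factor $X$ by a ridge version of the iteration of Cohen and Peng [2015]. For $\lambda>0$, let

$$G(q)=\lambda I+X^\top D^{-1}X,\qquad \Phi(q)_i=\max\Big\{\frac1n,\ \sqrt{x_i^\top G(q)^{-1}x_i/\kappa}\Big\}. \tag{5}$$

Start from $q=\mathbf 1$ and apply $\Phi$ exactly $\lceil\log_2\log_2n\rceil$ times. Then set $M=D^{-1}XG(q)^{-1}X^\top D^{-1}$, which is kept in factored form. We call $\lambda$ *accepted* if $\mathrm{tr}\,\Pi\le\kappa/2$.

**Lemma 2.** *If $\lambda$ is accepted, then $(q,M)$ is a $\kappa$-certificate and $\langle A,XX^\top\rangle\le\kappa\lambda/2$. For any $Z^*\in\mathbb S_+$, every positive $\lambda\ge\|XX^\top-Z^*\|_\diamond+\theta(Z^*)$ is accepted.*

### 3.2 Constructing the Convex Surrogate

Sample each pair independently with probability $p_{ij}=\min\{1,s\max(q_i,q_j)\}$. Set $w_{ij}=w_{ji}=1/p_{ij}$ on sampled pairs, and $w_{ij}=0$ elsewhere, including the diagonal. The surrogate $\hat{\mathcal R}$ is (2) with the term of pair $\{i,j\}$ multiplied by $w_{ij}$.

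The next lemma controls linear measurements of the difference of two PSD matrices, whatever their ranks.

**Lemma 3.** *Let $(q,M)$ be a $k$-certificate. For symmetric $E$ with zero diagonal, put*

$$\alpha(E)=\max\big\{\|D^{1/2}ED^{1/2}\|,\ \|MDE\|_{\max}/k,\ \|E\mathbf 1\|_\infty/n\big\}.$$

*Then all $Z,Z^*\in\mathbb S_+$ satisfy*

$$\Big|\sum_{i<j}E_{ij}\langle Q_{ij},Z-Z^*\rangle\Big|\le\alpha(E)\big(5k\|Z-Z^*\|_\diamond+2\langle A,Z^*\rangle\big).$$

The value of $\mathcal R$ cannot be estimated, since one unread outlier may dominate it. As in active $\ell_1$ regression [Chen and Dereziński, 2021; Parulekar *et al.*, 2021], we estimate differences instead.

**Proposition 1.** *Fix a $\kappa$-certificate, $Z^*\in\mathcal K$ and $R>0$. With probability at least $1-3e^{-L}$:*

*(a) $\sum_jw_{ij}q_j\le5$ for all $i$;*

*(b) $\sum_{i,j}w_{ij}f_if_j\le(\sum_if_i)^2+\frac\eta\kappa\sum_if_i^2/q_i$ for all vectors $f\ge0$;*

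*(c) every $Z\in\mathcal K$ with $\|Z-Z^*\|_Q\le R$ satisfies*

$$\big|\hat{\mathcal R}(Z)-\hat{\mathcal R}(Z^*)-\mathcal R(Z)+\mathcal R(Z^*)\big|\le\eta\big(R+\langle A,Z^*\rangle/\kappa\big).$$

Under (a), the number of sampled pairs is $\sum_{i<j}w_{ij}p_{ij}\le5sn$.

### 3.3 Solving the Surrogate

Let $Z_0=X_0X_0^\top$ be the current solution, with accepted $\lambda$. Let $B\ge\lambda$ be a guess of its error. We need accuracy $O(\eta B)$, while $\mathrm{tr}Z_0$ may be arbitrarily larger than $B$. We therefore linearize along the large eigenvalues of $Z_0$ and keep a PSD variable for the rest. Set

$$\Gamma=\kappa^4/\eta,\qquad\rho=2\kappa\Gamma B,\qquad\Lambda=\big(\rho/(\eta B)\big)^2.$$

Let the $d\times d$ diagonal matrix $\Sigma$ hold the eigenvalues of $D^{-1/2}Z_0D^{-1/2}$ that are at least $\Gamma B$. Let $V$ hold the corresponding orthonormal eigenvectors. Put $U=D^{1/2}V$ and $c_i=(Z_0)_{ii}-u_i^\top\Sigma u_i$.

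The variable is $v=(Y,h,a,W)$, with $Y\in\mathbb R^{n\times d}$, $h,a\in\mathbb R^n$ and $W\in\mathbb S_+$. Its domain is

$$\|Y\|_1+\|h\|_1\le13\kappa^2B,\qquad\|a\|_1\le5\kappa B,\qquad\mathrm{tr}W\le\rho. \tag{6}$$

Let $\mathcal Z(v)$ have diagonal entries $(Z_0)_{ii}+h_i/n$ and the off-diagonal entries of

$$U\Sigma U^\top+UY^\top+YU^\top+D^{1/2}WD^{1/2}.$$

This omits the quadratic term $Y\Sigma^{-1}Y^\top$. That term matters only on the diagonal, where we account for it through the convex sets

$$\mathcal C_i=\big\{(y,h,a,\omega)\in\mathbb R^{d+3}:\ y^\top\Sigma^{-1}y\le q_ia,\ \ \omega\ge0,\ \ 2u_i^\top y+q_i(a+\omega)\le c_i+h/n\big\}.$$

We minimize the convex function

$$\mathcal H(v)=\hat{\mathcal R}(\mathcal Z(v))+\Lambda\sum_i\mathrm{dist}\big((y_i,h_i,a_i,W_{ii}),\mathcal C_i\big) \tag{7}$$

over (6) by mirror descent, and convert the result to a factor. Appendix A.6 specifies both steps.

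**Proposition 2.** *Suppose that (a) and (b) of Proposition 1 hold, and that $X_0$ has $m_0$ columns. The solver takes $n\cdot\mathrm{poly}(m_0,r,1/\epsilon,L)$ time. Its output $X$ has $\mathrm{poly}(r,1/\epsilon,L)$ columns, a bound independent of $m_0$. For any fixed $Z^*\in\mathbb S_+$ with $\|Z^*-Z_0\|_\diamond\le B$, with probability at least $1/2$,*

$$\hat{\mathcal R}(XX^\top)\le\hat{\mathcal R}(Z^*)+O(\eta B).$$

A last step reduces the number of columns.

**Lemma 4.** *Given $X$ with $m_0$ columns and an accepted $\lambda$, one can compute in $n\cdot\mathrm{poly}(m_0,r,1/\epsilon)$ time a random $X'$ with $O(r^2/\epsilon^2)$ columns such that $\mathbb E\|X'X'^\top-XX^\top\|_Q\le17\eta\lambda$.*

### 3.4 Complete Algorithm

Let $\mathcal B=\{2^j\delta:\ j\ge0,\ 2^j\delta\le112b\}$. In Example 2, every computed factor is centered, which changes neither $\mathcal R$ nor $\hat{\mathcal R}$.

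**Algorithm 1** Robust SDP by adaptive resampling.

1. Set $X_0=0$.
2. For $\ell=0,\dots,L-1$:
   - Find the smallest accepted $\lambda\in\mathcal B$ for $X_\ell$.
   - Sample pairs as in Section 3.2 and query their labels.
   - Run the solver $2L$ times for each $B\in\mathcal B$ with $B\ge\lambda$.
   - Let $X_{\ell+1}$ be the output with the smallest $\hat{\mathcal R}$.
3. Apply Lemma 4 to $X_L$ with its smallest accepted $\lambda\in\mathcal B$, and return the result $X$.

The algorithm aborts if no $\lambda$ is accepted, or if a sample violates Proposition 1(a). The latter is checked before querying.

**Theorem 1.** *In either example, let the labels be arbitrary numbers in $[-1,1]$. Let $\epsilon,\delta\in(0,1]$ and $b=3n^2$. Algorithm 1 reads $O(nr^2\epsilon^{-2}\log^2(n/\delta))$ labels and takes $n\cdot\mathrm{poly}(r,1/\epsilon,\log(n/\delta))$ time. With probability at least $0.9$, it returns $X$ with $O(r^2/\epsilon^2)$ columns and*

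$$\mathcal R(XX^\top)\le\min_{Z\in\mathcal K}\big\{(1+\epsilon)\mathcal R(Z)+\epsilon\,\theta(Z)\big\}+\delta\ \le\ (1+\epsilon)\min_{Y\in\mathbb R^{n\times r}}\mathcal R(YY^\top)+\delta.$$

The range $[-1,1]$ is a normalization. After rescaling, any known bound on the labels enters only through the logarithms. Theorem 1 follows from a statement that does not bound the labels at all.

**Theorem 2.** *Let the labels be arbitrary real numbers. Suppose that $Z^*\in\mathcal K$ has $\|Z^*\|_Q\le b$ and that, for some $\mu\ge\epsilon$ and $0\le\beta\le b$,*

$$\mathcal R(Z)-\mathcal R(Z^*)\ge\mu\big(\|Z-Z^*\|_Q-\beta\big)\quad\text{for all }Z\in\mathcal K. \tag{8}$$

*Algorithm 1 reads $O(nr^2\epsilon^{-2}L^2)$ labels and takes $n\cdot\mathrm{poly}(r,1/\epsilon,L)$ time. With probability at least $0.9$,*

$$\mathcal R(XX^\top)\le\mathcal R(Z^*)+\tfrac\epsilon2\big(\beta+\theta(Z^*)+\delta\big).$$

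**Corollary 1.** *Let $Z^*\in\mathcal K$ have rank at most $r$, and let $(q,M)$ be any $k$-certificate with $AZ^*=0$. Let $\mathcal O$ be a set of pairs with arbitrary labels, such that $\sum_{j:\{i,j\}\in\mathcal O}q_j\le1/(140k)$ for every $i$. Let $\nu$ be the loss of $Z^*$ on the remaining terms of (2). If $\epsilon=1/2$ and $b\ge\max\{\|Z^*\|_Q,4\nu,\delta\}$, then with probability at least $0.9$,*

$$\|XX^\top-Z^*\|_Q\le6\nu+\delta.$$

The algorithm need not know this certificate, and Lemma 1 always supplies one with $k=r$. Alternatively, suppose that the projector $P$ onto the range of $Z^*$ has $P_{ii}\le\mu_0r/n$ with $\mu_0\ge1$. Then $q_i=1/n$ and $M=nP$ allow $n/(140\mu_0r)$ outliers per item. The label count does not depend on $\mu_0$.

**Remark 1.** The proof uses the solver only through its bound on $\hat{\mathcal R}$. So two variants, both omitting step 3, achieve $(1+\epsilon)\cdot\text{optimum}+\delta$ with the same label count.

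- Minimizing $\hat{\mathcal R}$ over rank at most $r$ gives an output of rank at most $r$. We claim no time bound for this variant.
- A known regularizer $\langle N,Z\rangle$ with $N\succeq0$, such as a graph Laplacian, can be added to both $\mathcal R$ and $\hat{\mathcal R}$. The surrogate is then solved by a general SDP solver, with no bound on the output rank.

| method | input | guarantee | entries read | output rank |
|---|---|---|---|---|
| [Hu and Yao, 2019] | arbitrary | critical point, $\ell_1$ | those supplied | $r$ |
| [Ban *et al.*, 2019] | bounded bit length | relative, $\ell_1$, in time $n^{\mathrm{poly}(r/\epsilon)}$ | all | $r$, not PSD |
| [Bakshi *et al.*, 2020] | exactly PSD | relative, Frobenius | $\tilde O(nr/\epsilon)$ | $r$ |
| [Bakshi *et al.*, 2020] | correlation matrix with bounded, well-spread noise | additive, Frobenius | $\tilde O(nr/\epsilon)$ | $r$ |
| Algorithm 1 | arbitrary, bounded | relative plus $\delta$, loss (2) | $\tilde O(nr^2/\epsilon^2)$ | $O(r^2/\epsilon^2)$ |

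Table 1: Comparison of guarantees. The losses and comparison classes differ between rows.

## 4 Lower Bounds

**Theorem 3.** *Let $\delta<1/2$. Suppose that, for all labels in $[-1,1]$, an algorithm returns with probability at least $0.9$ a matrix of loss at most $(1+\epsilon)\min_{Y\in\mathbb R^{n\times r}}\mathcal R(YY^\top)+\delta$. Its output rank and running time are unrestricted.*

*(a) In either example, if its queries are non-adaptive, it reads $\Omega(n^2)$ labels.*

*(b) In Example 1 with the diagonal term removed, it reads $\Omega(n^2)$ labels.*

*(c) In Example 1, if $\epsilon\le1/16$ and $n\ge Cr/\epsilon^3$, it reads $\Omega(nr/\epsilon^2)$ labels.*

By (a), labeling a sparse random set of pairs cannot give Theorem 1, whichever solver is used.

## 5 Conclusion

When pairs can be chosen adaptively, the robust kernel and distance losses (2) admit a bicriteria $(1+\epsilon)$-approximation, up to an additive $\delta$, with near-linear labels and time. The result is theoretical: the polynomial in the running time has high degree, and we report no experiments. It remains open whether the factor $r^2$ in the label count can be reduced to $r$, and what is possible when only neighboring pairs can be queried.

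## A Proofs

### A.1 Inequality (3)

The left inequality and the kernel case follow from the definitions. For distances, put $T_{ij}=H_{ii}+H_{jj}-2H_{ij}$ and $J=I-\mathbf 1\mathbf 1^\top/n$. Since $H\mathbf 1=0$,

$$H=-\tfrac12JTJ,\qquad H_{ii}=\tfrac1n\sum_jT_{ij}-\tfrac1{2n^2}\sum_{j,l}T_{jl}.$$

Thus $\|H\|_1\le2\|T\|_1$ and $n\sum_i|H_{ii}|\le\frac32\|T\|_1$. Finally, $\|T\|_1=2\|H\|_Q$. ∎

### A.2 Lemma 1

Enlarge the subspace to dimension $r$, and let the columns of $U$ be a basis. Minimize $\log\det(U^\top D^{-1}U)$ subject to $q_i\ge1/n$ and $\sum_iq_i=2$. Put

$$M=D^{-1}U(U^\top D^{-1}U)^{-1}U^\top D^{-1}.$$

Then $\Pi$ is an orthogonal projector of rank $r$, and $AU=0$. The derivative of the objective in $q_i$ is $-M_{ii}$. By optimality, $M_{ii}=\max_jM_{jj}$ whenever $q_i>1/n$. These indices carry weight at least $1$, so

$$\max_jM_{jj}\le\sum_iq_iM_{ii}=\mathrm{tr}\,\Pi=r.$$

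For the second claim, apply this construction to a top-$r$ eigenspace of $Z^*$. Since $A\preceq nI$, we get $\langle A,Z^*\rangle\le r\theta(Z^*)$. Let $F$ be the row space of $\Pi D^{-1/2}X$. By (4),

$$\sum_i\frac{\mathrm{dist}(x_i,F)^2}{q_i}\le\|(I-\Pi)D^{-1/2}X\|_F^2=\langle A,XX^\top\rangle\le r\theta(Z^*)+r\|XX^\top-Z^*\|_\diamond.$$

Cauchy–Schwarz with $\sum_iq_i=2$ finishes the proof. ∎

### A.3 Lemma 2

The map $\Phi$ is monotone, and $\Phi(tq)\le\sqrt t\,\Phi(q)$ for $t\ge1$. Its iterates from $q^0=\mathbf 1$ satisfy $q^1\le q^0\le nq^1$. By induction, $q^{j+1}\le q^j\le n^{2^{-j}}q^{j+1}$. The final $q$ therefore obeys $\Phi(q)\le q\le2\Phi(q)$.

Since $M_{ii}=x_i^\top G^{-1}x_i/q_i^2$, it follows that $M_{ii}\le\kappa$. It also follows that each $i$ has $q_i\le2/n$ or $M_{ii}\ge\kappa/4$. Hence $\sum_iq_i\le2+4\,\mathrm{tr}\,\Pi/\kappa$. With $\tilde Z=D^{-1/2}XX^\top D^{-1/2}$, we have

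$$\Pi=\tilde Z(\tilde Z+\lambda I)^{-1},\qquad\langle A,XX^\top\rangle=\lambda\,\mathrm{tr}\,\Pi. \tag{9}$$

This proves the first claim.

For the second, let $P$ project onto the subspace $F$ of Lemma 1, and put $y_i=x_i-Px_i$. Then

$$\mathrm{tr}\,\Pi=\sum_i\frac{x_i^\top G^{-1}(Px_i+y_i)}{q_i}\le\mathrm{tr}\big(P(I-\lambda G^{-1})\big)+\sqrt{\kappa/\lambda}\sum_i|y_i|\le r+\sqrt{2r\kappa}=7r.$$

This is at most $\kappa/2$. ∎

### A.4 Lemma 3

Put $H=Z-Z^*$, $\tilde H=D^{-1/2}HD^{-1/2}$, $\tilde E=D^{1/2}ED^{1/2}$ and $\alpha=\alpha(E)$. We use the tangent-normal splitting familiar from matrix completion:

$$\tilde H=(I-\Pi)\tilde H(I-\Pi)+(\Pi\tilde H+\tilde H\Pi)-\Pi\tilde H\Pi.$$

We bound the inner product of $\tilde E$ with each term.

- The first term is a difference of PSD matrices. Since $(I-\Pi)^2\preceq I-\Pi$, their traces are at most $\langle A,Z\rangle$ and $\langle A,Z^*\rangle$. By (4), the contribution is at most $\alpha(2\langle A,Z^*\rangle+k\|H\|_\diamond)$.
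- The second contributes $2\langle MDE,H\rangle$, of magnitude at most $2\alpha k\|H\|_1$.
- The third contributes $-\sum_{i,j}H_{ij}f_i^\top\tilde Ef_j$, where $f_i=\Pi e_i/\sqrt{q_i}$. Since $|f_i|^2\le M_{ii}\le k$, its magnitude is at most $\alpha k\|H\|_1$.

These three bounds control $\langle\tilde E,\tilde H\rangle=\langle E,H\rangle$. The sum in the lemma equals $\frac12\langle E,H\rangle$ in Example 1. In Example 2 it equals $\sum_i(E\mathbf 1)_iH_{ii}-\langle E,H\rangle$, and the extra term is at most $\alpha\|H\|_\diamond$ in magnitude. ∎

### A.5 Proposition 1

We use Bernstein's inequality [Tropp, 2012]. Consider a sum of independent centered symmetric $m\times m$ matrices, each of norm at most $1/s$, whose second moments sum to a matrix of norm at most $4/s$. With probability at least $1-2me^{-u}$, its norm is at most $C(\sqrt{u/s}+u/s)$.

Only pairs with $p_{ij}<1$ are random. For these pairs, $q_j/p_{ij}\le1/s$, and so

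$$\frac{\sqrt{q_iq_j}}{p_{ij}}\le\frac1s,\qquad\sum_j\frac{q_iq_j}{p_{ij}}\le\frac4s,\qquad\sum_j\frac{q_j^2}{p_{ij}}\le\frac4s. \tag{10}$$

Apply Bernstein to each $\sum_{j\ne i}(w_{ij}-1)q_j$, and to the zero-diagonal matrix with entries $(w_{ij}-1)\sqrt{q_iq_j}$. This gives (a) and (b), each with probability at least $1-e^{-L}$.

For (c), let $\Psi$ be the supremum of its left side. The change in each pair's loss is a 1-Lipschitz function of $\langle Q_{ij},Z-Z^*\rangle$ that vanishes at zero. Let $E_{ij}=\pm w_{ij}$ with independent signs on the random pairs, and $E_{ij}=0$ elsewhere. Symmetrization and contraction [Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12] each cost a factor 2 in moment norms. Hence

$$(\mathbb E\Psi^L)^{1/L}\le4\Big(\mathbb E\sup_Z\Big|\sum_{i<j}E_{ij}\langle Q_{ij},Z-Z^*\rangle\Big|^L\Big)^{1/L}\le4\big(\mathbb E\,\alpha(E)^L\big)^{1/L}\big(35\kappa R+2\langle A,Z^*\rangle\big),$$

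where the last step uses Lemma 3 and (3).

By (10), $|M_{ij}|\le\kappa$ and $1/n\le q_j$, Bernstein applies to $D^{1/2}ED^{1/2}$ and to every entry of $MDE/\kappa$ and $E\mathbf 1/n$. Take a union bound and integrate the tail. As $s\ge L\ge\log n$, this gives $(\mathbb E\,\alpha(E)^L)^{1/L}=O(\sqrt{L/s})$. Markov's inequality for $\Psi^L$ now gives (c) with probability at least $1-e^{-L}$. ∎

### A.6 Proposition 2

**Basic bounds.** By (9) and $\Gamma B\ge\lambda$, we have $VV^\top\preceq2\Pi$. Every omitted eigenvalue satisfies $\sigma\le2\Gamma B\,\sigma/(\sigma+\lambda)$. Therefore

$$d\le\kappa,\qquad|u_i|\le\sqrt{2\kappa}\,q_i,\qquad\sum_ic_i/q_i\le\kappa\Gamma B. \tag{11}$$

Property (a) gives $\sum_jw_{ij}\le5n$. So $\hat{\mathcal R}$ is 1-Lipschitz for the seminorm

$$\|H\|_w=\sum_{i,j}w_{ij}|H_{ij}|+5n\sum_i|H_{ii}|.$$

Property (a), with Cauchy–Schwarz and (11), also gives

$$\sum_{i,j}w_{ij}\sqrt{q_iq_j}\,f_if'_j\le5|f||f'|,\qquad\sum_{i,j}w_{ij}|u_i^\top y_j|\le5\sqrt{2\kappa}\sum_j|y_j|. \tag{12}$$

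Finally, let $\Delta=Y\Sigma^{-1/2}$, with rows $\Delta_i$. Suppose that $\sum_i|y_i|=O(\kappa^2B)$ and $\sum_i|\Delta_i|^2/q_i=O(\kappa B)$. Then (b) gives

$$\sum_{i,j}w_{ij}|\Delta_i^\top\Delta_j|\le\frac{O(\kappa^4B^2)}{\Gamma B}+O(\eta B)=O(\eta B). \tag{13}$$

**Step 1: the domain contains a good point.** Put $H=Z^*-Z_0$, $\Omega=D^{-1}U$, $N=H\Omega$ and $S=\Omega^\top H\Omega$. By (11), the row norms of $N$ sum to at most $\sqrt{2\kappa}B$, and $\|S\|\le2\kappa B$. Moreover,

$$Z^*\Omega=U\Sigma+N,\qquad\Omega^\top Z^*\Omega=\Sigma+S.$$

Since $\|\Sigma^{-1}S\|\le1/2$, the binomial series defines $P=(I+\Sigma^{-1}S)^{-1/2}$. Its nonconstant coefficients have magnitude at most $1/2$. Hence $\|P\|\le3/2$ and $\|\Sigma(P-I)\|\le\|S\|$. Also,

$$P\Sigma^{-1/2}=\Sigma^{-1/2}\big(I+\Sigma^{-1/2}S\Sigma^{-1/2}\big)^{-1/2},$$

so $P\Sigma^{-1}P^\top=(\Sigma+S)^{-1}$. Define

$$X^*=(U\Sigma+N)P\Sigma^{-1/2}=U\Sigma^{1/2}+Y^*\Sigma^{-1/2},\qquad Y^*=NP+U\Sigma(P-I).$$

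Then $\sum_i|y_i^*|\le12\kappa^{3/2}B$, and thus $\|Y^*\|_1\le12\kappa^2B$. By the Schur complement,

$$X^*X^{*\top}=Z^*\Omega(\Omega^\top Z^*\Omega)^{-1}\Omega^\top Z^*\preceq Z^*.$$

Write $Z^*=X^*X^{*\top}+D^{1/2}W^*D^{1/2}$ with $W^*\succeq0$. Set $\Delta=Y^*\Sigma^{-1/2}$, $h_i^*=nH_{ii}$ and $a_i^*=|\Delta_i|^2/q_i$. Comparing diagonals shows that $(y_i^*,h_i^*,a_i^*,W^*_{ii})\in\mathcal C_i$. We have $\|h^*\|_1\le B$ and, by (11),

$$\mathrm{tr}W^*\le\sum_i\big(c_i/q_i+|h_i^*|+2\sqrt{2\kappa}\,|y_i^*|\big)\le\rho.$$

Next, $\langle A,Z_0\rangle\le\kappa B/2$ and $\langle A,Z^*\rangle\le3\kappa B/2$, by Lemma 2 and (4). Since $\Delta\Delta^\top\preceq2Z^*+2Z_0$,

$$\sum_ia_i^*=\langle A,\Delta\Delta^\top\rangle+\langle M,\Delta\Delta^\top\rangle\le4\kappa B+\kappa\Big(\sum_i|\Delta_i|\Big)^2\le5\kappa B.$$

So $v^*=(Y^*,h^*,a^*,W^*)$ satisfies (6) and pays no penalty. The difference $Z^*-\mathcal Z(v^*)$ is the off-diagonal part of $\Delta\Delta^\top$. By (13),

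$$\mathcal H(v^*)\le\hat{\mathcal R}(Z^*)+O(\eta B).$$

**Step 2: mirror descent.** The domain (6) is a product of two $\ell_1$ balls and a PSD trace ball, each of radius at most $\rho$. By (12), the vector blocks of a subgradient of $\mathcal H$ have entries $O(\Lambda)$. Its matrix block is supported on the diagonal and the sampled pairs. The entrywise absolute value of that block has spectral norm at most $5+\Lambda$.

Run multiplicative weights on the vector blocks and matrix multiplicative weights on $W$ [Arora and Kale, 2016]. For any sequence of $T$ linear losses obeying the above bounds, the average regret is $O(\Lambda\rho\sqrt{\log(n\kappa)/T})$. This is $O(\eta B)$ for $T=\lceil\Lambda^3\log(n\kappa)\rceil$.

The matrix iterate is $W=\rho e^\Theta/(1+\mathrm{tr}\,e^\Theta)$. Here $\Theta$ has $O(sn)$ nonzero entries and norm $O(\sqrt{T\log n})$. Following Arora and Kale, we never form $W$. We multiply $e^{\Theta/2}$ by a fresh Gaussian matrix with $O(\Lambda^4\log(nT))$ columns, using a Taylor polynomial of degree $O(\|\Theta\|+\log(n\Lambda))$. By the Johnson–Lindenstrauss lemma, with probability at least $3/4$, this gives at every step a factored $\hat W\succeq0$ with

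$$|\hat W_{ij}-W_{ij}|\le\Lambda^{-2}\sqrt{W_{ii}W_{jj}}\quad\text{for all }i,j.$$

Take each subgradient at the iterate with $W$ replaced by $\hat W$. The replacement changes the linear loss by at most $(5+\Lambda)\Lambda^{-2}\rho=O(\eta B)$. By convexity, the average $v=(Y,h,a,W)$ of these modified iterates satisfies

$$\mathcal H(v)\le\mathcal H(v^*)+O(\eta B).$$

Its vector blocks satisfy (6). Its matrix block is available as $W_{ij}=g_i^\top g_j$, with $\mathrm{tr}W\le2\rho$.

**Step 3: conversion to a factor.** By (12), $\|\mathcal Z(v)-\mathcal Z(v^*)\|_w=O(\rho)$. Hence the sum $\varphi$ of the distances in (7) satisfies

$$\varphi=O(\rho/\Lambda)=O(\eta^2B^2/\rho).$$

Project each $(y_i,h_i,a_i,W_{ii})$ onto $\mathcal C_i$, obtaining $(y_i',h_i',a_i',\omega_i')$. Rescale $g_i$ to $g_i'$ with $|g_i'|^2=\min\{|g_i|^2,\omega_i'\}$. Choose $\pi(i)$ independently and uniformly from $\lceil\kappa\Gamma/\eta\rceil$ new coordinates. Output

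$$x_i=\big(\Sigma^{1/2}u_i+\Sigma^{-1/2}y_i',\ \ \sqrt{q_i}\,g_i',\ \ \sqrt{\zeta_i}\,e_{\pi(i)}\big),$$

where $\zeta_i$ is determined by $|x_i|^2=(Z_0)_{ii}+h_i'/n$. Membership in $\mathcal C_i$ gives $\zeta_i\ge0$. Also,

$$\sum_i\zeta_i/q_i\le\sum_i\big(c_i/q_i+|h_i'|+2\sqrt{2\kappa}\,|y_i'|\big)=O(\rho).$$

Four terms contribute to $\|XX^\top-\mathcal Z(v)\|_w$.

- Moving $(Y,h)$ contributes $O(\sqrt\kappa\,\varphi)$, by (12).
- The omitted quadratic term contributes $O(\eta B)$, by (13) and $\sum_ia_i'=O(\kappa B)$.
- Rescaling contributes $O(\sqrt{\varphi\rho})$, by (12) and $\sum_i|g_i-g_i'|^2\le\varphi$.
- Collisions $\pi(i)=\pi(j)$ contribute $O(\rho\eta/(\kappa\Gamma))$ in expectation, by (12).

Each bound is $O(\eta B)$. Markov's inequality controls the last term with probability at least $3/4$, which proves the error bound. The stated time and width follow from the sizes of $T$, the sketches and the sample. ∎

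### A.7 Lemma 4

Keep the eigencomponents of $D^{-1/2}XX^\top D^{-1/2}$ with eigenvalue at least $\lambda$. By (9), there are at most $\kappa$ of them, and the other eigenvalues sum to at most $\kappa\lambda$. Write the remaining part of $XX^\top$ as $YY^\top$. Then $\sum_i|y_i|^2/q_i\le\kappa\lambda$, so $(\sum_i|y_i|)^2\le4\kappa\lambda$.

Let $\Xi$ have $m=\lceil\kappa^2/\eta^2\rceil$ rows and independent $\mathcal N(0,1/m)$ entries. Replace each nonzero $y_i$ by $|y_i|\,\Xi y_i/|\Xi y_i|$. This preserves the diagonal.

For unit vectors $u,u'$, the resulting error in their inner product is at most

$$\big|\langle\Xi u,\Xi u'\rangle-\langle u,u'\rangle\big|+\big||\Xi u|^2-1\big|+\big||\Xi u'|^2-1\big|.$$

Each term has expectation at most $\sqrt{2/m}$. The total expected error is therefore at most $12\sqrt{2/m}\,\kappa\lambda\le17\eta\lambda$. ∎

### A.8 Theorems 2 and 1, and Corollary 1

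**Theorem 2.** At most $5snL+n$ labels are read. After sorting the $q_i$ in decreasing order, $p_{ij}$ is constant over $j>i$. So the sample can be drawn by geometric skips, stopping if it exceeds $5sn$ pairs. The time bound then follows from Proposition 2 and Lemma 4.

Write $Z_\ell=X_\ell X_\ell^\top$, $\theta=\theta(Z^*)$ and

$$e_\ell=\|Z_\ell-Z^*\|_Q+\theta+\delta,\qquad\tau=2\beta+\theta+\delta\le4b.$$

Initially $e_0\le3b$. Condition on the past, and suppose that $e_\ell\le8b$. Some $B\in\mathcal B$ lies in $[7e_\ell,14e_\ell]$. By (3) and Lemma 2, this $B$ is accepted. Hence $\lambda\le B$ and $\langle A,Z^*\rangle\le\frac32\kappa B$.

Put $R=e_\ell/2+2\beta$, so that $B\le28R$. With probability at least $1-4e^{-L}$, Proposition 1 holds and some run of the solver at scale $B$ succeeds. Then

$$\hat{\mathcal R}(Z_{\ell+1})\le\hat{\mathcal R}(Z^*)+O(\eta R).$$

By convexity, the same bound holds on the segment from $Z^*$ to $Z_{\ell+1}$. By Proposition 1(c), every point $Z$ of that segment with $\|Z-Z^*\|_Q\le R$ satisfies

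$$\mathcal R(Z)\le\mathcal R(Z^*)+O(\eta R). \tag{14}$$

At distance exactly $R$, however, (8) gives an excess of at least $\epsilon R/2$. This contradicts (14) when $c$ is small. So $\|Z_{\ell+1}-Z^*\|_Q<R$, inequality (14) holds at $Z_{\ell+1}$, and

$$e_{\ell+1}\le e_\ell/2+\tau\le8b.$$

All rounds succeed with probability at least $1-4Le^{-L}\ge0.95$. In that case $e_{L-1},e_L\le3\tau$, and (14) gives $\mathcal R(Z_L)\le\mathcal R(Z^*)+O(\eta\tau)$. The final $\lambda$ is at most $14e_L$. By Lemma 4 and Markov's inequality, step 3 adds $O(\eta\tau)$ with probability at least $0.95$. Taking $c$ small finishes the proof. ∎

**Theorem 1.** Let $Z^*$ minimize the continuous coercive function $(1+\epsilon)\mathcal R+\epsilon\theta$ on $\mathcal K$. Then $\mathcal R(Z^*)\le\mathcal R(0)\le\frac32n^2$. The triangle inequality gives

$$\|Z-Z^*\|_Q\le\mathcal R(Z)+\mathcal R(Z^*)\quad\text{for all }Z\in\mathcal K.$$

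Thus $\|Z^*\|_Q\le b$, and (8) holds with $\mu=1$ and $\beta=2\mathcal R(Z^*)\le b$. Apply Theorem 2. ∎

**Corollary 1.** Let $H=Z-Z^*$. Let $E$ hold the signs of $\langle Q_{ij},H\rangle$ on $\mathcal O$ and be zero elsewhere. The hypothesis gives $\alpha(E)\le1/(140k)$, where the spectral norm is bounded as in (12). By Lemma 3 and (3),

$$\sum_{\{i,j\}\in\mathcal O}|\langle Q_{ij},H\rangle|\le\tfrac14\|H\|_Q.$$

Hence $\mathcal R(Z)-\mathcal R(Z^*)\ge\frac12\|H\|_Q-2\nu$. This is (8) with $\mu=1/2$ and $\beta=4\nu$. Combining it with Theorem 2 gives the claim. ∎

### A.9 Theorem 3

**(a)** Choose a random pair $\{i,j\}$ and a random sign. Generate exact labels from the one-dimensional configuration $e_i\pm e_j$ in Example 1, or $(e_i\pm e_j)/2$ in Example 2. The optimum is zero. The sign affects only $t_{ij}$, and no output has loss below $1/2$ for both signs. So the pair must be queried with probability at least $0.8$. For a non-adaptive algorithm, this takes at least $0.8\binom n2$ queries.

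**(b)** Give one random pair the label $1$, and all others the label $0$. The optimum is zero, and any output of loss below $1/2$ identifies the pair. With $N$ queries, the success probability is at most $(N+1)/\binom n2$.

**(c)** Let $m$ be the largest multiple of $r$ with $2m\le n$. Put $\xi=4\epsilon$ and $\gamma=\xi/r$. Place $m/r$ *anchors* at each of $e_1,\dots,e_r$. Place $m$ *targets* at $\gamma z_i$, with $z_i\in\{\pm1\}^r$ independent and uniform. Place any remaining items at the origin.

Pairs of distinct targets get the label $0$. Each of the $m^2$ anchor-target labels is the true inner product, with its sign flipped independently with probability $1/2-\xi$. All other labels are exact.

The planted configuration pays at most $\gamma\xi m^2/2$ on pairs of targets. By Chebyshev's inequality, its total loss is at most $\gamma m^2(1-\xi)$ with probability at least $0.9$.

Clip the algorithm's anchor-target predictions to $[-\gamma,\gamma]$, which cannot increase the loss. Their loss is then $\gamma m^2-\Psi$, where $\Psi=\sum Z_{ij}t_{ij}/\gamma$ over these pairs. On the preceding event, success requires $\Psi\ge\gamma\xi m^2/2$.

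Suppose that $N\le c\,mr/\xi^2$ labels are read. Let $\bar z_{ia}$ be the mean of $z_{ia}$ given the transcript. Each query carries at most $4\xi^2$ nats of information about $z$. Independence of the signs and Pinsker's inequality give

$$\mathbb E\sum_{i,a}\bar z_{ia}^2\le8N\xi^2.$$

Given the transcript, the $mr$ blocks of labels indexed by $(i,a)$ are independent. An unread label in block $(i,a)$ has mean $2\xi\gamma\bar z_{ia}$. Bounding the read labels, the conditional mean and the conditional standard deviation separately,

$$\mathbb E|\Psi|\le\gamma N+2\xi\gamma\,\frac mr\sqrt{8mrN\xi^2}+\frac{\gamma m^{3/2}}{\sqrt r}\le\frac{\gamma\xi m^2}4,$$

for small $c$ and large $C$. By Markov's inequality, the success probability is at most $0.5+0.1<0.9$. ∎
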